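# How Much Error Can the Combination Step Add in Distributed Bayesian Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several divide-and-conquer samplers merge subset posterior distributions through a Wasserstein barycenter, either of the distributions or of their covariance matrices. A Euclidean average is never farther from a target than its inputs are in root mean square. A Wasserstein barycenter can be, and the triangle inequality bounds this amplification by 2. We prove two sharp results about it. First, for covariance matrices in the Bures–Wasserstein metric, the worst amplification is exactly the golden ratio $(1+\sqrt5)/2$ in every dimension $p\ge2$, whereas for general distributions it is exactly 2. This gives an optimal finite-sample guarantee for the location-scatter algorithm of Shyamalkumar and Srivastava, without any location-scatter assumption. Second, there is no amplification when the inputs lie within distance $\{(2\sqrt3-3)(\lambda_1+\lambda_2)\}^{1/2}$ of the target, where $\lambda_1,\lambda_2$ are its two smallest eigenvalues, and no larger radius works. This number is the exact convexity radius of Bures–Wasserstein space, for which the previous lower bound was $\sqrt{\lambda_1}/3$. We also show that normal linear regression with known variance is free of amplification for every design and every partition of the data.

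## 1 Introduction

Distributed Bayesian methods split the data into subsets, sample from a posterior distribution on each, and combine the results. The Wasserstein posterior (WASP) combines them through their Wasserstein barycenter [1, 17]. Shyamalkumar and Srivastava [16], building on [18], use a cheaper rule that needs only the barycenter of the subset covariance matrices. We ask whether such a rule can return an answer that is worse than its inputs, by how much, and when.

The question matters because guarantees for the combined posterior are often obtained by controlling each subset and then passing through the combination step. The analysis in [16] passes through it with a lemma whose proof shows that
$$d^2(\bar A,A_0)\le \frac4k\sum_{j=1}^k d^2(A_j,A_0).\tag{1}$$
Here $d$ is the Bures–Wasserstein distance, $\bar A$ is the barycenter of $A_1,\dots,A_k$, and $A_0$ is arbitrary. The benchmark in [16], Double Parallel Monte Carlo (DPMC) [19], satisfies the same inequality with constant 1. The best constant in (1) therefore measures the worst-case price of using a barycenter.

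Earlier work on the geometry behind (1) falls into three groups. The first studies computation [2, 3, 6] and shows by example that $d^2(\cdot,A_0)$ is not geodesically convex. The second proves variance inequalities and convergence rates for barycenters, with constants that depend on eigenvalues or on the regularity of transport maps [6, 10, 11]. These bounds deteriorate for ill-conditioned matrices. The third is local. Massart and Absil [14] showed that the injectivity radius at a matrix with smallest positive eigenvalue $\lambda_1$ is $\sqrt{\lambda_1}$. Luo and García Trillos [13] proved that balls of radius at most $\sqrt{\lambda_1}/3$ are geodesically convex, leaving the best constant undetermined. To our knowledge, none of this work improves (1) uniformly over all inputs. The statistical comparisons of combined and full-data posteriors in [12, 16, 17] are asymptotic.

We show that the best constant in (1) is $\varphi^2=2.618\ldots$, where $\varphi=(1+\sqrt5)/2$. We then find the exact radius within which the constant is 1, and the exact convexity radius in every rank. Section 2 sets up the problem, Section 3 gives the extremal examples, and Section 4 states the results. The proofs are in the supplementary material.

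## 2 Combination of subset posterior distributions

### 2.1 Three combination rules

Partition the data into $k$ subsets holding fractions $w_1,\dots,w_k>0$ of the sample. The subset posterior $\Pi_j$ uses the original prior and the $j$th subset likelihood raised to the power $1/w_j$. Let $\Pi$ be the full-data posterior. We assume only that these distributions on $\mathbb R^p$ have means $\mu_j,\mu$ and positive definite covariance matrices $\Sigma_j,\Sigma$.

Let $W_2$ be the Wasserstein distance of order 2. For positive semidefinite matrices, let
$$d^2(A,B)=\operatorname{tr}\{A+B-2(A^{1/2}BA^{1/2})^{1/2}\}.$$
Put $\bar\mu=\sum_jw_j\mu_j$, and let $\bar\Sigma$ minimize $\sum_jw_jd^2(\cdot,\Sigma_j)$. With $\theta_j\sim\Pi_j$, the three rules are as follows.

- The WASP, $\bar\Pi_{\rm W}$, is any minimizer of $\sum_jw_jW_2^2(\cdot,\Pi_j)$.
- The location-scatter rule, $\bar\Pi_{\rm LS}$, is the $w$-mixture of the laws of $\bar\mu+\bar\Sigma^{1/2}\Sigma_j^{-1/2}(\theta_j-\mu_j)$. This is Algorithm 1 of [16]. It has mean $\bar\mu$ and covariance $\bar\Sigma$.
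- DPMC is the $w$-mixture of the laws of $\bar\mu+\theta_j-\mu_j$.

### 2.2 Measuring amplification

For distributions with means $m,m'$ and covariances $A,A'$, define
$$G^2(\nu,\nu')=|m-m'|^2+d^2(A,A').$$
This is the approximation error used in the experiments of [16]. Gelbrich [8] proved that $G\le W_2$, with equality for Gaussian distributions. The root mean square subset errors are given by
$$R_G^2=\sum_jw_jG^2(\Pi_j,\Pi),\qquad R_W^2=\sum_jw_jW_2^2(\Pi_j,\Pi).$$
Because $W_2^2$ is convex under mixing, DPMC has $G$-error at most $R_G$ and $W_2$-error at most $R_W$.

For positive definite inputs $A_1,\dots,A_k$ with barycenter $\bar A$, and a target $A_0$, we write
$$\Delta=d(\bar A,A_0),\qquad r^2=\sum_jw_jd^2(A_j,A_0),\qquad \sigma^2=\sum_jw_jd^2(A_j,\bar A).$$
The *amplification* is $\Delta/r$. In a Euclidean space we would have $\Delta^2=r^2-\sigma^2$. In any metric space, $\sigma\le r$ and $\Delta\le r+\sigma$, which gives (1).

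### 2.3 Standard facts

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_*$ for the sum of the singular values. The following facts are in [1, 3, 5].

**(F1)** For $M,N\in\mathbb R^{p\times q}$,
$$d^2(MM^\top,NN^\top)=\min_{U\text{ orthogonal}}\|M-NU\|^2=\|M\|^2+\|N\|^2-2\|N^\top M\|_*.$$
The minimum is attained at $U=I$ if $N^\top M$ is symmetric positive semidefinite. We then call the factors *aligned*.

**(F2)** For positive definite $B$ and $A$, the unique positive definite solution of $TBT=A$ is the transport matrix $T=B^{-1/2}(B^{1/2}AB^{1/2})^{1/2}B^{-1/2}$. If $B=XX^\top$, the unique minimizing geodesic from $B$ to $A$ has factors $X+t(T-I)X$, $0\le t\le1$.

**(F3)** Positive definite $A_1,\dots,A_k$ have a unique barycenter $\bar A$. It is the unique positive definite matrix whose transport matrices $T_j$ to the $A_j$ satisfy $\sum_jw_jT_j=I$. Moreover, $N(0,\bar A)$ is the unique $W_2$-barycenter of the $N(0,A_j)$. As the unique minimizer of a continuous coercive function, $\bar A$ depends continuously on the inputs.

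## 3 Illustrative examples

### 3.1 A two-dimensional family

Let $b,y\in(0,\infty)^2$ and $0<t<1$. Take two equally weighted inputs and a target,
$$A_\pm=T_\pm BT_\pm,\qquad T_\pm=\begin{pmatrix}1&\pm t\\ \pm t&1\end{pmatrix},\qquad B=\operatorname{diag}(b_1^2,b_2^2),\qquad A_0=\operatorname{diag}(y_1^2,y_2^2).$$
By (F3), the barycenter is $B$. A $2\times2$ matrix $M$ with nonnegative determinant satisfies $\|M\|_*^2=(M_{11}+M_{22})^2+(M_{12}-M_{21})^2$. Hence (F1) gives
$$\Delta=|b-y|,\qquad \sigma=t|b|,$$
$$r^2=d^2(A_\pm,A_0)=(1+t^2)|b|^2+|y|^2-2\{\langle b,y\rangle^2+t^2(b_1y_2-b_2y_1)^2\}^{1/2}.$$
Appending a common diagonal block embeds the example in any dimension $p\ge2$. Two limits will be extremal.

First, let $t\to1$, $b\to(s,0)$ and $y\to(0,s+e)$, where $s,e\ge0$. Then
$$\sigma\to s,\qquad r^2\to s^2+e^2,\qquad \Delta^2\to s^2+(s+e)^2.\tag{2}$$
With $s=1$ and $e=\varphi-1$, the amplification tends to $\varphi$. In this limit the barycenter is $\varphi$ times as far from the target as *each* input is.

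Second, fix $b,y$ and let $t\to0$. Then
$$r^2=\Delta^2+\{1-K(b,y)\}\sigma^2+O(t^4),\qquad K(x,y):=\frac{|y|^2}{\langle x,y\rangle}-\frac{\langle x,y\rangle}{|x|^2}.\tag{3}$$
So even two nearly equal inputs are amplified if $K(b,y)>1$.

### 3.2 The WASP of two regular polygons

Identify $\mathbb R^2$ with $\mathbb C$. For $N\ge2$, let $\rho_t$ be uniform on the $N$ points $\exp\{i(t+2\pi l/N)\}$. Take inputs $\rho_{\pm t}$ with $0<t<\pi/(2N)$, and target $\rho_{\pi/N}$.

The unique optimal coupling of the inputs matches nearest vertices, so their barycenter is $\rho_0$ scaled by $\cos t$. Its $W_2$-distance from the target is at least $\sin(\pi/N)$. Each input is at distance $2\sin\{(\pi/N-t)/2\}$ from the target. Letting $t\to\pi/(2N)$ and then $N\to\infty$ gives amplification 2. Thus (1) cannot be improved by an argument that applies to all distributions.

### 3.3 Normal linear regression

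Suppose the error variance $s^2$ is known and the prior is Gaussian with precision $Q$. If $X_j$ is the design matrix on subset $j$, then
$$\Sigma_j^{-1}=Q+\frac{X_j^\top X_j}{w_js^2},\qquad \Sigma^{-1}=\sum_jw_j\Sigma_j^{-1}.$$
The target is now the harmonic mean of the inputs. Theorem 3 shows that this rules out amplification, however ill-conditioned or unbalanced the subsets are.

## 4 Theoretical Properties

Our first theorem is stated for arbitrary distributions, so that it also covers the moments of the exact WASP. Its Gaussian case is the sharp form of (1).

**Theorem 1.** *Let $\nu_0,\nu_1,\dots,\nu_k$ be distributions on $\mathbb R^p$ with finite second moments, and let $\bar\nu$ be any $W_2$-barycenter of $\nu_1,\dots,\nu_k$ with weights $w_j$. Put*
$$\sigma^2=\sum_jw_jW_2^2(\nu_j,\bar\nu),\qquad r^2=\sum_jw_jW_2^2(\nu_j,\nu_0),\qquad \varepsilon=(r^2-\sigma^2)^{1/2}.$$
*Then*
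$$G^2(\bar\nu,\nu_0)\le\sigma^2+(\sigma+\varepsilon)^2\le\varphi^2r^2.\tag{4}$$
*In particular, for positive definite matrices,*
$$d^2(\bar A,A_0)\le\frac{3+\sqrt5}{2}\sum_jw_jd^2(A_j,A_0).$$
*For every $p\ge2$ and every pair of limiting values of $(\sigma,\varepsilon)$, equality in the first inequality of (4) is approached by two equally weighted Gaussian inputs and a Gaussian target. Hence $\varphi$ is the best constant.*

The following consequence needs no condition on the likelihood, the subset sizes or $k$.

**Corollary 1.** *In the setting of Section 2.1,*

1. $G(\bar\Pi_{\rm LS},\Pi)\le\varphi R_G$;
2. $G(\bar\Pi_{\rm W},\Pi)\le\varphi R_W$;
3. $W_2(\bar\Pi_{\rm LS},\Pi)\le(1+\sqrt2)R_W$.

*For $p\ge2$, the constant in part 1 is the best possible over all models, even though $\Pi$ is determined by the subset posteriors.*

The three inequalities use no relation between $\Pi$ and the $\Pi_j$. They therefore also hold for empirical distributions of Monte Carlo draws, whenever the sample covariance matrices are nonsingular.

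We next determine how accurate the subsets must be to exclude amplification. Define
$$\delta_*=(2\sqrt3-3)^{1/2}=0.681\ldots,\qquad \gamma(\delta)=\frac2{1-\delta^2}-\frac2{\sqrt{1-\delta^2}}\quad(0\le\delta<1).$$
The function $\gamma$ is increasing, with $\gamma(\delta)=\delta^2+O(\delta^4)$ and $\gamma(\delta_*)=1$. A set is *geodesically convex* if it contains the minimizing geodesic between any two of its points.

**Theorem 2.** *Let $p\ge2$, let $A_0$ be positive definite with two smallest eigenvalues $\lambda_1\le\lambda_2$, and put $L=(\lambda_1+\lambda_2)^{1/2}$. Balls are centered at $A_0$ and taken in the positive definite cone.*

*(a) Every ball of radius at most $\delta_*L$ is geodesically convex.*

*(b) If $\max_jd(A_j,A_0)\le\delta L$ with $0<\delta\le\delta_*$, then*
$$r^2-\sigma^2\le\Delta^2\le r^2-\{1-\gamma(\delta)\}\sigma^2\le r^2.\tag{5}$$
*For every $A_0$ and $\delta$, the value $\gamma(\delta)$ is the smallest for which this holds for all such inputs.*

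*(c) If $\delta_*<\delta<\sqrt5/3$, the ball of radius $\delta L$ contains two matrices whose equally weighted barycenter lies outside it.*

Thus $\delta_*L$ is both the convexity radius and the threshold for amplification. It exceeds $0.963\sqrt{\lambda_1}$, compared with $\sqrt{\lambda_1}/3$ in [13], and the improvement is unbounded as $\lambda_2/\lambda_1$ grows. It can even exceed the injectivity radius $\sqrt{\lambda_1}$, which here is the distance to the boundary of an incomplete manifold.

In the regime of [16], $k$ is bounded, and $n\Sigma_j$ and $n\Sigma$ have a common positive definite limit in probability. Then (5) holds with $\delta\to0$ in probability. Up to a fraction $\gamma(\delta)\sim\delta^2$, the combination step removes all of the dispersion $\sigma^2$ from the squared error.

The same proof settles the rank-deficient case of [13].

**Proposition 1.** *Let $A_0$ have rank $q$, where $1\le q<p$, and smallest positive eigenvalue $\lambda$. In the manifold of rank-$q$ positive semidefinite matrices, the open ball of radius $\rho$ about $A_0$ is geodesically convex if $\rho\le\sqrt{\lambda/2}$. It is not geodesically convex if $\sqrt{\lambda/2}<\rho\le\sqrt\lambda$.*

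The last theorem excludes amplification in two settings where the subset errors may be large.

**Theorem 3.** *Let $A_0,\dots,A_k$ be positive definite.*

*(a) If $A_0^{-1}=\sum_jw_jA_j^{-1}$, then $\Delta\le r$.*

*(b) If all their eigenvalues lie in $[c,\kappa c]$ for some $c>0$, then*
$$\Delta^2\le r^2-\{1-(\kappa^{1/4}-\kappa^{-1/4})^2\}\sigma^2.$$
*In particular, $\Delta\le r$ in every dimension if $\kappa\le\varphi^4=6.85\ldots$. For $p\ge2$, amplification is possible if $\kappa>(\varphi+\sqrt\varphi)^2=8.35\ldots$.*

Whenever $\Delta\le r$ for the covariance matrices, Jensen's inequality for the means gives $G(\bar\Pi_{\rm LS},\Pi)\le R_G$.

## 5 Discussion

In the approximation error $G$, the location-scatter rule can amplify the subset errors by the golden ratio and by no more. It cannot amplify them once the subset covariances lie within the convexity radius of the target.

We have not determined three related quantities. The best constant in part 3 of Corollary 1, for arbitrary targets, lies between $\varphi$ and $1+\sqrt2$. The critical condition number in Theorem 3(b) lies between $6.85$ and $8.36$. Finally, our extremal posteriors are Gaussian mixtures, so the worst case over log-concave likelihoods, such as that of logistic regression, may be smaller than $\varphi$.

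# Supplementary Material

## S1 Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Suppose first that all the distributions have mean zero. Let $J$ take the value $j$ with probability $w_j$. Given $J=j$, draw $\theta\sim\nu_j$, $\xi\sim\bar\nu$ and $\eta\sim\nu_0$ so that $(\theta,\xi)$ and $(\theta,\eta)$ are optimal couplings. Then
$$E|\theta-\xi|^2=\sigma^2,\qquad E|\theta-\eta|^2=r^2.$$

Use the coordinates given by Lemma 1 for the covariance matrices of $\xi$ and $\eta$. In this proof the subscript $i$ denotes a coordinate, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Then
$$G^2(\bar\nu,\nu_0)=\sum_i(x_i-y_i)^2,\qquad x_i=\|\xi_i\|_2,\quad y_i=\|\eta_i\|_2.$$

For a fixed diagonal matrix $D$, the conditional laws of $D\xi$ and $D\eta$ given $J=j$ do not depend on $j$. Both are therefore competitors in the barycenter problem, and
$$\sigma^2\le E|\theta-D\xi|^2,\qquad \sigma^2\le E|\theta-D\eta|^2.\tag{6}$$

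The first inequality in (6) is an equality at $D=I$. Differentiating there gives $E\{(\theta_i-\xi_i)\xi_i\}=0$. With $z_i=\|\theta_i\|_2$ and $\sigma_i=\|\theta_i-\xi_i\|_2$, it follows that
$$x_i\le z_i\le x_i+\sigma_i,\qquad \sum_i\sigma_i^2=\sigma^2.\tag{7}$$

Let $\zeta_i$ be the orthogonal projection of $\theta_i$ onto the span of $\eta_i$ in $L^2$. Put $\tau_i=\|\theta_i-\zeta_i\|_2$ and $e_i=\|\zeta_i-\eta_i\|_2$, so that $\|\theta_i-\eta_i\|_2^2=\tau_i^2+e_i^2$. Since $\zeta=D\eta$ for a diagonal $D$, the second inequality in (6) gives $\sum_i\tau_i^2\ge\sigma^2$. Hence
$$\sum_i(\tau_i^2+e_i^2)=r^2,\qquad \sum_ie_i^2\le\varepsilon^2.\tag{8}$$

We now treat the two signs of $x_i-y_i$ separately. If $x_i\ge y_i$, then by (7),
$$x_i-y_i\le z_i-y_i\le\|\theta_i-\eta_i\|_2=(\tau_i^2+e_i^2)^{1/2}.$$
If $x_i<y_i$, then by (7) again,
$$y_i-x_i\le e_i+\|\zeta_i\|_2-x_i\le e_i+z_i-x_i\le e_i+\sigma_i.$$
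In both cases $(x_i-y_i)^2\le\tau_i^2+(e_i+\sigma_i)^2$. Summing, and using (8) and the Cauchy–Schwarz inequality, we obtain
$$G^2(\bar\nu,\nu_0)\le r^2+\sigma^2+2\sigma\varepsilon=2\sigma^2+2\sigma\varepsilon+\varepsilon^2.$$

Now let the means $m_0,\dots,m_k$ be arbitrary. Recall that $W_2^2$ is the squared distance between the means plus $W_2^2$ between the centered laws. So $\bar\nu$ has mean $\bar m=\sum_jw_jm_j$, and its centered version is a barycenter of the centered inputs. The centered quantities satisfy $\sigma_c\le\sigma$ and $\varepsilon^2=\varepsilon_c^2+|\bar m-m_0|^2$. Therefore
$$G^2(\bar\nu,\nu_0)\le|\bar m-m_0|^2+2\sigma_c^2+2\sigma_c\varepsilon_c+\varepsilon_c^2\le2\sigma^2+2\sigma\varepsilon+\varepsilon^2.$$

The last expression is $\sigma^2+(\sigma+\varepsilon)^2$. It is the quadratic form of $\begin{pmatrix}2&1\\1&1\end{pmatrix}$, whose largest eigenvalue is $\varphi^2$. Since $\sigma^2+\varepsilon^2=r^2$, this proves (4). The matrix inequality follows from (F3), and sharpness follows from (2). ∎

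**Proof of Corollary 1.** Part 2 is Theorem 1. Part 1 is Theorem 1 applied to $N(\mu_j,\Sigma_j)$ and $N(\mu,\Sigma)$.

For part 3, Jensen's inequality handles the means, so assume they vanish. Given $J=j$, couple $\theta\sim\Pi_j$ optimally with $\eta\sim\Pi$, and put $\xi=\bar\Sigma^{1/2}\Sigma_j^{-1/2}\theta$. Then $\xi\sim\bar\Pi_{\rm LS}$. The Araki–Yamagami inequality [4] states that $\|(MM^\top)^{1/2}-(NN^\top)^{1/2}\|\le\sqrt2\|M-N\|$. With (F1), it gives
$$E|\xi-\theta|^2=\sum_jw_j\|\bar\Sigma^{1/2}-\Sigma_j^{1/2}\|^2\le2\sum_jw_jd^2(\bar\Sigma,\Sigma_j)\le2R_G^2\le2R_W^2.$$
Since $E|\theta-\eta|^2=R_W^2$, Minkowski's inequality proves part 3.

It remains to realize (2) with actual posteriors. In Section 3.1, fix $t<1$, $y$ and $b_1=1$. Let $f_\pm$ and $g$ be the densities of $N(0,A_\pm)$ and $N(0,A_0)$, and put $\pi_\pm=(1-h)f_\pm+hg$ with $0<h<1$. Use a flat prior and two subset likelihoods proportional to $\sqrt{\pi_\pm}$. These functions are bounded, so each is proportional to the likelihood of one Bernoulli success. The subset posteriors are $\pi_\pm$, and the full-data posterior is proportional to $\sqrt{\pi_+\pi_-}$. We have
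$$0\le\sqrt{\pi_+\pi_-}-hg\le\sqrt{f_+f_-}+\sqrt{f_+g}+\sqrt{f_-g}.$$

As $b_2\to0$, the matrices $A_\pm$ tend to $a_\pm a_\pm^\top$, where $a_\pm=(1,\pm t)^\top$. Each term on the right is a centered Gaussian density with bounded covariance, multiplied by a factor of the form $\det(AA')^{1/4}\det\{(A+A')/2\}^{-1/2}$. These factors tend to zero. So if $h\to0$ slowly enough, the full-data covariance tends to $A_0$ and the subset covariances tend to $a_\pm a_\pm^\top$.

Since $\langle a_+,a_-\rangle>0$, the limiting Gaussian laws have the unique optimal coupling $(a_+Z,a_-Z)$, with $Z$ standard normal. Their barycenter is therefore unique, with covariance $\operatorname{diag}(1,0)$. By compactness, $\bar\Sigma$ tends to this matrix. Now let $t\to1$ and $y\to(0,\varphi)$. By (2), the ratio in part 1 tends to $\varphi$. For $p>2$, multiply all the densities by a common Gaussian density in the remaining coordinates. ∎

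## S2 Proof of Theorem 2 and Proposition 1

Write $f=d^2(\cdot,A_0)$, and let $\mathcal B_\delta$ be the closed ball of radius $\delta L$. Along a geodesic in (F2), the factor $X_t=X+tV$ and the velocity $V=(T-I)X$ have $X_t^\top V$ symmetric. At each time we may choose a factor of $A_0$ aligned with $X_t$. Lemma 3 then shows that, along a geodesic of speed $v$,
$$f''\ge2\{1-\gamma(\delta)\}v^2\quad\text{at every point in }\mathcal B_\delta.\tag{9}$$

**Part (a).** First let $\delta<\delta_*$. For a matrix $A$, let $A(s)$ be the point at time $s$ on the geodesic from $A_0$ to $A$. Given $A,A'\in\mathcal B_\delta$, let $m(s)$ be the largest distance from $A_0$ along the geodesic joining $A(s)$ to $A'(s)$. By (F2), $m$ is continuous, and $m(0)=0$.

If $m(s)\le\delta_*L$, then $f$ is convex along that geodesic by (9), and so $m(s)\le\delta L$. Thus $m$ takes no value in $(\delta L,\delta_*L]$, which forces $m(1)\le\delta L$. For $\delta=\delta_*$, apply this to $A(s),A'(s)$ and let $s\uparrow1$. Open balls are increasing unions of closed balls.

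**Part (b).** Let $X,Y$ be aligned factors of $\bar A,A_0$, and put $V_j=(T_j-I)X$. By (F2) and (F3), $\sum_jw_jV_j=0$ and $\sum_jw_j\|V_j\|^2=\sigma^2$. Averaging $d^2(A_j,A_0)\le\|X+V_j-Y\|^2$ gives the first inequality in (5).

For the second, we use the classical Jensen argument for Riemannian centers of mass [9]. Suppose for the moment that $\bar A$ and all the $A_j$ lie in $\mathcal B_{\delta'}$, where $\delta'\le\delta_*$. By (a), so do the geodesics from $\bar A$ to the $A_j$. Taylor's formula, Lemma 3 and (9) give
$$f(A_j)\ge\Delta^2+2\langle X-Y,V_j\rangle+\{1-\gamma(\delta')\}\|V_j\|^2.$$
Averaging yields
$$r^2\ge\Delta^2+\{1-\gamma(\delta')\}\sigma^2.\tag{10}$$

We must still show that $\bar A\in\mathcal B_\delta$. Let $\delta<\delta_*$, and let $\Delta(s)$ be the distance from $A_0$ to the barycenter of the $A_j(s)$. This function is continuous and vanishes at 0. If $\Delta(s)\le\delta_*L$, then (10) with $\delta'=\delta_*$ gives $\Delta(s)\le\delta L$. As in (a), it follows that $\Delta(1)\le\delta L$, and the case $\delta=\delta_*$ follows by continuity. Now (10) with $\delta'=\delta$ proves (5).

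**Sharpness and part (c).** Use Section 3.1 on the span of the first two eigenvectors of $A_0$, with $y=(\sqrt{\lambda_1},\sqrt{\lambda_2})$. Append the remaining block of $A_0$ to every matrix.

For $0<\delta<\sqrt5/3$, Lemma 2 provides $b$ with $|b-y|=\delta L$ and $K(b,y)=\gamma(\delta)$, at an angle less than $\pi/4$ from $y$. Turning from $y$ toward the farther coordinate axis puts $b$ in $(0,\infty)^2$. By (3),
$$\Delta=\delta L,\qquad d^2(A_\pm,A_0)=\Delta^2+\{1-\gamma(\delta)\}\sigma^2+O(t^4).$$

To see that the coefficient in (b) is optimal, apply this with $\delta'<\delta$ in place of $\delta$. The inputs lie in $\mathcal B_\delta$ for small $t$. Let $t\to0$ and then $\delta'\uparrow\delta$.

If $\delta>\delta_*$, then $\gamma(\delta)>1$, so $d(A_\pm,A_0)<\delta L=\Delta$ for small $t$. Moving $b$ slightly away from $y$ gives $d(A_\pm,A_0)<\delta L<\Delta$, which proves (c). ∎

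**Proof of Proposition 1.** Write $A_0=YY^\top$ with $Y\in\mathbb R^{p\times q}$. Any two points of the open ball of radius $\sqrt{\lambda/2}$ have factors $X,X'$ at distance less than $\sqrt{\lambda/2}$ from $Y$. For $u\ne0$ we have $|Xu-Yu|<|Yu|/\sqrt2$, so $Xu$ makes an angle less than $\pi/4$ with $Yu$. The same holds for $X'u$. Hence $u^\top X^\top X'u>0$, and $X^\top X'$ is nonsingular.

When $X^\top X'$ is nonsingular, the minimizing geodesic is unique and is the image of the segment between aligned factors ([14]; see also [13, Lemma 2]). It depends continuously on its endpoints, because the polar decomposition does. Lemma 3 applies throughout the ball with $\delta=1/2<\delta_*$, so $f''\ge0$ there. The continuity argument of part (a) now proves convexity.

For the converse, work in the plane spanned by an eigenvector for $\lambda$ and a null vector of $A_0$, and keep the other $q-1$ eigen-directions fixed. Take
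$$y=\sqrt\lambda\,(1,0),\qquad x_\pm=\sqrt\lambda\cos\psi\,(\cos\psi,\pm\sin\psi),$$
with $\psi$ slightly larger than $\pi/4$. The matrices $x_\pm x_\pm^\top$ are at distance $\sqrt\lambda\sin\psi<\rho$ from $yy^\top$. Since $\langle x_+,x_-\rangle<0$, their midpoint has the factor $(x_+-x_-)/2$. This is nonzero and orthogonal to $y$, so the midpoint is at distance greater than $\sqrt\lambda$. ∎

## S3 Proof of Theorem 3

**Part (a).** Let $X=\bar A^{1/2}$ and $C_j=(XA_jX)^{1/2}$ for $0\le j\le k$. Then $\sum_{j\ge1}w_jC_j=\bar A$ by (F3), and $C_0^{-2}=\sum_{j\ge1}w_jC_j^{-2}$ by hypothesis. Operator concavity of the square root and operator convexity of the inverse give
$$C_0^{-1}\succeq\sum_{j\ge1}w_jC_j^{-1}\succeq\bar A^{-1}.$$
Hence the transport matrix $S=X^{-1}C_0X^{-1}$ from $\bar A$ to $A_0$ satisfies $0\prec S\preceq I$.

We turn this bound on a transport map into a distance inequality, in the spirit of [11]. Put $V_j=(T_j-I)X$. For an orthogonal $U$, put $H=XU-X$. The identity $\langle XU,SXU\rangle=\langle X,SX\rangle$ gives $2\langle X,SH\rangle=-\langle H,SH\rangle$. Therefore
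$$2\langle X+V_j,SH\rangle=2\langle V_j,SH\rangle-\langle H,SH\rangle\le\langle V_j,SV_j\rangle\le\|V_j\|^2.$$
Since $\|SXU\|=\|SX\|$, it follows that
$$\|X+V_j-SXU\|^2=\|X+V_j-SX\|^2-2\langle X+V_j,SH\rangle\ge\Delta^2+2\langle X-SX,V_j\rangle.$$
Minimizing over $U$ and averaging over $j$ gives $r^2\ge\Delta^2$.

**Part (b).** The identity $\bar A=\sum_{j\ge1}w_jC_j$ and operator monotonicity of the square root give $\sqrt c\,X\preceq X^2\preceq\sqrt{\kappa c}\,X$. So barycenters have their eigenvalues in $[c,\kappa c]$. The same holds along geodesics, whose points are weighted barycenters of the endpoints.

Let $S$ be the transport matrix from such a point $B$ to $A_0$. If $Su=su$, then $s^2u^\top Bu=u^\top A_0u$. The eigenvalues of $S$ thus lie between $\alpha=\kappa^{-1/2}$ and $\beta=\kappa^{1/2}$, so $S^2\preceq(\alpha+\beta)S-\alpha\beta I$. For a nonzero matrix $x$ and $m=\langle x,Sx\rangle/\|x\|^2$, this gives the Shisha–Mond bound [15]
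$$K(x,Sx)\le\alpha+\beta-\alpha\beta/m-m\le(\sqrt\beta-\sqrt\alpha)^2.$$
If $Z$ is a factor of $B$, then $SZ$ is an aligned factor of $A_0$. By (11) below, $f''\ge2\{1-(\sqrt\beta-\sqrt\alpha)^2\}v^2$ along the geodesics from $\bar A$ to the $A_j$. The argument for (10) now gives the stated inequality. We have $\kappa^{1/4}-\kappa^{-1/4}\le1$ exactly when $\kappa\le\varphi^4$.

Finally, take $b=(1,\sqrt{\kappa'})$ and $y=(\sqrt{\kappa'},1)$ in (3), with $1<\kappa'<\kappa$ and $t$ small. The eigenvalue condition holds for a suitable $c$, and
$$K(b,y)=\frac{(\kappa'-1)^2}{2\sqrt{\kappa'}(\kappa'+1)}=\frac{u^2-4}{2u},\qquad u=\sqrt{\kappa'}+\frac1{\sqrt{\kappa'}}.$$
This exceeds 1 exactly when $u>2\varphi$, that is, when $\sqrt{\kappa'}>\varphi+\sqrt\varphi$. ∎

## S4 Technical Lemmas

The first lemma is the real form of the optimal measurement of Fuchs and Caves [7].

**Lemma 1.** *For positive semidefinite $B$ and $C$, there is an orthonormal basis $u_1,\dots,u_p$ such that*
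$$d^2(B,C)=\sum_i\{(u_i^\top Bu_i)^{1/2}-(u_i^\top Cu_i)^{1/2}\}^2.$$

*Proof.* If both matrices are positive definite, take the eigenvectors of the transport matrix $S$ from $B$ to $C$, with eigenvalues $s_i>0$. Then $u_i^\top Cu_i=s_i^2u_i^\top Bu_i$, and
$$d^2(B,C)=\|(S-I)B^{1/2}\|^2=\sum_i(s_i-1)^2u_i^\top Bu_i.$$
The general case follows by approximation and compactness of the orthogonal group. ∎

**Lemma 2.** *Let $x$ and $y\neq0$ belong to a real inner product space, with $|x-y|\le\delta|y|$ and $\delta<1$. Then $\langle x,y\rangle>0$ and $K(x,y)\le\gamma(\delta)$. In the plane, equality holds for some $x$ with $|x-y|=\delta|y|$. The angle between this $x$ and $y$ is less than $\pi/4$ if $\delta<\sqrt5/3$.*

*Proof.* Scale so that $|y|=1$, and put $s=\langle x,y\rangle$ and $a=\sqrt{1-\delta^2}$. The hypothesis gives $0<|x|^2\le2s-a^2$. Hence $s>0$, and
$$K(x,y)\le\frac1s-\frac{s}{2s-a^2}=\frac12\left\{\frac2s-\frac{a^2}{2s-a^2}-1\right\}.$$
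By the Cauchy–Schwarz inequality,
$$\frac2s=\frac{\{a+(2-a)\}^2}{(2s-a^2)+a^2}\le\frac{a^2}{2s-a^2}+\frac{(2-a)^2}{a^2}.$$
Thus $K(x,y)\le2(1-a)/a^2=\gamma(\delta)$. Equality holds throughout when $s=a^2/(2-a)$ and $|x|^2=a^3/(2-a)$. The squared cosine of the angle is then $a/(2-a)\le1$, and it exceeds $1/2$ when $a>2/3$. ∎

**Lemma 3.** *Let $X,Y,V\in\mathbb R^{p\times q}$, with $Y^\top X$ symmetric positive definite and $X^\top V$ symmetric. Put $F(t)=d^2\{(X+tV)(X+tV)^\top,YY^\top\}$. Then $F$ is smooth near $0$, $F'(0)=2\langle X-Y,V\rangle$, and*
$$\tfrac12F''(0)\ge\Big\{1-\sup_\Omega K(X\Omega,Y\Omega)\Big\}\|V\|^2.\tag{11}$$
*The supremum is over nonzero skew-symmetric $q\times q$ matrices, and is read as zero if $q=1$. If $q\ge2$, let $L^2$ be the sum of the two smallest eigenvalues of $Y^\top Y$. Then the supremum is at most $\gamma(\delta)$ whenever $\|X-Y\|\le\delta L$ and $\delta<1$.*

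*Proof.* The minimizer in (F1) is the orthogonal polar factor of $Y^\top(X+tV)$. It is smooth near $t=0$ and equals $I$ there. It therefore has the form $e^{\Gamma(t)}$, where $\Gamma(t)=t\Omega+O(t^2)$ is skew-symmetric.

For any skew-symmetric $\Gamma$, symmetry of $Y^\top X$ gives $\langle X,Y\Gamma\rangle=0$ and $\langle X,Y\Gamma^2\rangle=-\langle X\Gamma,Y\Gamma\rangle$. So for any curve of the above form,
$$\|X+tV-Ye^{\Gamma(t)}\|^2=\|X+tV-Y\|^2-t^2\{2\langle V,Y\Omega\rangle-\langle X\Omega,Y\Omega\rangle\}+O(t^3).$$
The minimizing curve must maximize the expression in braces. Optimizing over the scale of $\Omega$, we obtain the formula for $F'(0)$ and
$$\tfrac12F''(0)=\|V\|^2-\sup_\Omega\frac{\langle V,Y\Omega\rangle^2}{\langle X\Omega,Y\Omega\rangle}.$$

Put $x=X\Omega$ and $y=Y\Omega$. Symmetry of $X^\top V$ gives $\langle V,x\rangle=0$. Hence
$$\langle V,y\rangle^2\le\|V\|^2\{\|y\|^2-\langle x,y\rangle^2/\|x\|^2\},$$
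and dividing by $\langle x,y\rangle>0$ proves (11).

Finally, scale $\Omega$ to have operator norm 1. The nonzero singular values of a real skew-symmetric matrix occur in pairs, so $\Omega\Omega^\top$ dominates an orthogonal projection of rank two. Thus
$$\|y\|^2=\operatorname{tr}(Y^\top Y\,\Omega\Omega^\top)\ge L^2,\qquad \|x-y\|\le\|X-Y\|\le\delta L\le\delta\|y\|,$$
and Lemma 2 applies. ∎
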